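# A Short Proof of an Isometry for the Legendre–Fenchel Transform

Claude

*Autonomous unpublished manuscript*

*Attouch and Wets proved that, on a reflexive Banach space, the Legendre–Fenchel transform is an isometry for their distances of conjugate orders $p,p'\in(1,\infty)$ between proper lower semicontinuous convex functions. We derive this by separating one point from one open convex set, without a minimax or duality theorem. The proof applies in every real normed space $X$, provided the slopes for functions on $X^*$ are taken in $X$.*

Let $X$ be a real normed space with dual $X^*$, and write $\Gamma_0(X)$ for the set of lower semicontinuous convex functions $f:X\to(-\infty,+\infty]$ that are proper, i.e., finite somewhere. The set where $f$ is finite is denoted by $\operatorname{dom}f$. It is classical that the Legendre–Fenchel transform

$$f^*(v):=\sup_{x\in X}\,[\langle v,x\rangle-f(x)]$$

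maps $\Gamma_0(X)$ into $\Gamma_0(X^*)$, see [5, Proposition 1.10]. Continuing their work in [2], Attouch and Wets exhibited distances that this map preserves when $X$ is reflexive [3, Theorem 5]. They relied on a minimax theorem [4, Theorem 6.2.7]. One can instead invoke the Fenchel–Rockafellar duality theorem [9], but either citation contains the main step.

The proof given here uses only the most basic geometric form of the Hahn–Banach theorem [5, Lemma 1.3], which already underlies the fact that $f^*$ is proper:

**(S)** *If $C$ is a nonempty open convex subset of a real normed space and $a\notin C$, there is a continuous linear form $L$ such that $L(c)<L(a)$ for all $c\in C$.*

Remark 6 compares the argument with the earlier ones.

Throughout, $\lambda>0$ and $1<p<\infty$ are fixed, and

$$\frac1p+\frac1{p'}=1,\qquad \lambda':=\lambda^{-p'/p},\qquad k(u):=\frac{\|u\|^p}{p\lambda},\qquad k_*(w):=\frac{\|w\|_*^{p'}}{p'\lambda'}.$$

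For $x\in X$ and $v\in X^*$, the *approximates* of $f$ and $f^*$ considered in [3] are

$$f_\lambda^{\#,p}(x,v):=\inf_{z\in X}\,[f(z)+k(z-x)-\langle v,z-x\rangle],\tag{1}$$

$$(f^*)_{\lambda'}^{\#,p'}(v,x):=\inf_{w\in X^*}[f^*(w)+k_*(w-v)-\langle w-v,x\rangle].\tag{2}$$

The second argument is called the *slope*. In (2) it ranges over $X$, which for reflexive $X$ is the whole dual of $X^*$, as in [3].

Our first observation is that the region strictly above the graph of $f_\lambda^{\#,p}(\cdot,v)$ is open by its very definition. We can therefore apply (S) before knowing that this function is continuous, or even finite.

**PROPOSITION 1.** *Let $f$ be a proper convex function on a real normed space $X$, let $v\in X^*$, and put $\varphi:=f_\lambda^{\#,p}(\cdot,v)$. Then, for every $x\in X$,*

$$\varphi(x)=\max_{w\in X^*}\ \inf_{y\in X}\,[\varphi(y)+\langle w,x-y\rangle].\tag{3}$$

*Proof.* The choice $y=x$ shows that each infimum in (3) is at most $\varphi(x)$. This settles the case $\varphi(x)=-\infty$. Since $f$ is proper, we may thus assume that $\varphi(x)$ is finite.

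For $(x,z)\in X\times\operatorname{dom}f$, the bracket in (1) is jointly convex, and it is continuous in $x$. Hence

$$C:=\{(y,t)\in X\times\mathbb R\mid t>\varphi(y)\}$$

is convex, as the projection of a convex set, and open, as a union over $z$ of open sets. It does not contain $(x,\varphi(x))$, so (S) provides $(w,s)\in X^*\times\mathbb R$ with

$$\langle w,y-x\rangle<s\,(t-\varphi(x))\qquad\text{for all }(y,t)\in C.$$

At $(y,t)=(x,\varphi(x)+1)$ this reads $0<s$, and we rescale so that $s=1$. Letting $t$ decrease to $\varphi(y)$ gives $\varphi(x)\leqslant\varphi(y)+\langle w,x-y\rangle$ for all $y$. ∎

It only remains to evaluate the infimum in (3), in which the variables separate.

**PROPOSITION 2.** *Let $f$ be a proper convex function on a real normed space $X$, with $f^*$ proper. Then, for all $x\in X$ and $v\in X^*$, the approximates (1) and (2) are finite, and*

$$f_\lambda^{\#,p}(x,v)+(f^*)_{\lambda'}^{\#,p'}(v,x)=\langle v,x\rangle.\tag{4}$$

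*Proof.* By the definition of the dual norm, for every $w\in X^*$,

$$\inf_{u\in X}\,[k(u)+\langle w,u\rangle]=\min_{r\geqslant0}\Big[\frac{r^p}{p\lambda}-r\|w\|_*\Big]=-k_*(w),$$

the minimum being reached at $r^{p-1}=\lambda\|w\|_*$. With $\varphi$ as above, the substitution $y=z-u$ yields

$$\begin{aligned}
\inf_y\,[\varphi(y)-\langle w,y\rangle]
&=\inf_z\,[f(z)-\langle w,z\rangle]+\inf_u\,[k(u)+\langle w-v,u\rangle]\\
&=-f^*(w)-k_*(w-v).
\end{aligned}$$

Thus (3) becomes

$$f_\lambda^{\#,p}(x,v)=\max_{w\in X^*}\,[\langle w,x\rangle-f^*(w)-k_*(w-v)].\tag{5}$$

By (2), the right-hand side is $\langle v,x\rangle-(f^*)_{\lambda'}^{\#,p'}(v,x)$. Since $f$ and $f^*$ are proper, neither approximate is $+\infty$, and therefore neither is $-\infty$. ∎

For $X$ reflexive and $f\in\Gamma_0(X)$, formula (4) is [3, Proposition 2], with $(p,\lambda)$ and $(p',\lambda')$ interchanged. Its Hilbert space ancestor is Moreau's decomposition of $\frac12\|\cdot\|^2$ [7]. The bounds that are established by a separate estimate in [3, Proposition 1] can now be read off from it.

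**COROLLARY 3.** *Under the hypotheses of Proposition 2, both approximates are bounded when $(x,v)$ ranges over a bounded subset of $X\times X^*$.*

*Proof.* Fixing $z\in\operatorname{dom}f$ in (1) and $w\in\operatorname{dom}f^*$ in (2) bounds both from above. By (4), an upper bound for one gives a lower bound for the other. ∎

**DEFINITION 4** (Attouch and Wets [3]). Let $f,g$ satisfy the hypotheses of Proposition 2. For $\rho\geqslant0$, set

$$d_{\lambda,\rho}^{\#;p}(f,g):=\sup\,\big|f_\lambda^{\#,p}(x,v)-g_\lambda^{\#,p}(x,v)\big|,$$

$$d_{\lambda',\rho}^{\#;p'}(f^*,g^*):=\sup\,\big|(f^*)_{\lambda'}^{\#,p'}(v,x)-(g^*)_{\lambda'}^{\#,p'}(v,x)\big|,$$

where both suprema are over the $(x,v)\in X\times X^*$ with $\|x\|\leqslant\rho$ and $\|v\|_*\leqslant\rho$. They are finite by Corollary 3.

**THEOREM 5.** *Let $X$ be a real normed space, and let $f,g\in\Gamma_0(X)$ or, more generally, let $f,g$ be proper convex functions with proper conjugates. Then, for all $1<p<\infty$, $\lambda>0$ and $\rho\geqslant0$, the distances of Definition 4 satisfy*

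$$d_{\lambda,\rho}^{\#;p}(f,g)=d_{\lambda',\rho}^{\#;p'}(f^*,g^*).$$

*In particular, for $X$ a reflexive Banach space and $f,g\in\Gamma_0(X)$, we obtain* [3, Theorem 5].

*Proof.* Subtracting (4) for $g$ from (4) for $f$ gives

$$f_\lambda^{\#,p}(x,v)-g_\lambda^{\#,p}(x,v)=(g^*)_{\lambda'}^{\#,p'}(v,x)-(f^*)_{\lambda'}^{\#,p'}(v,x).$$

Take absolute values and then the supremum. ∎

*Remark 6.* Compared with [3], we have dispensed with the minimax theorem, reflexivity, and the direct lower estimate of the approximates. No weak topology or compactness argument takes their place.

The shortest other route known to us is to apply Fenchel–Rockafellar duality to $k$ and $u\mapsto f(x+u)-\langle v,u\rangle$. Combettes and Reyes prove a closely related identity in this manner, using the Attouch–Brezis theorem [6, Theorem 3.1(i)]. When the duality theorem is proved rather than quoted, its usual proofs need the following steps in addition to the Hahn–Banach theorem.

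(a) The geometric proof ([9]; see [5, Theorem 1.12]) shows that an epigraph has interior points, and uses the convexity and density of that interior. It then separates two convex sets and excludes a vertical hyperplane by a further argument. Here $C$ is already open, the second set is a point, and $s>0$ is one instance of the separating inequality.

(b) The perturbation proof ([10]; see [1, Remark 2.34]) shows that a value function is continuous, and then appeals to the existence of subgradients at points of continuity. Here we need neither the continuity theorem for locally bounded convex functions nor the theorem on subgradients.

(c) The analytic proof (see [11, Theorems 4 and 7], in a much more general setting) establishes a seminorm bound, constructs an auxiliary functional, and verifies that it is finite and sublinear. Here we use the approximate itself, and no preliminary bound is required.

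Our argument is closest to (b). It shortens that proof for the problem at hand and does not introduce a new duality principle. The idea of obtaining the dual variable from a hyperplane supporting a value function is that of Rockafellar's perturbation theory [10]. The use of strict epigraphs, the upper semicontinuity of an inf-convolution with a continuous kernel, and the separation of variables in its conjugate belong to Moreau's calculus of inf-convolution [8].

*Remark 7.* Some form of the Hahn–Banach theorem has to enter any proof of (5), which was obtained for every proper convex $f$ on every real normed space. Indeed, let $f$ equal a continuous linear form $\ell$ on a subspace $M$, and $+\infty$ elsewhere. With $p=2$, $\lambda=1$, $x=0$ and $v=0$, formula (5) says that

$$\|\ell\|=\min\{\|w\|_*\mid w\in X^*,\ w|_M=\ell\},$$

which is the norm-preserving extension theorem. Compare [1, Theorem 2.33].
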